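\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Capacity Bounds for Joint Programming\\ of Noisy Memory Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much information can be stored in noisy memory cells when the controller may reprogram any cell at any time, using everything it has read. Reads are noiseless, each attempt replaces the content of one cell by a fresh channel output, every cell is written at least once, and the average number of attempts per cell is at most $D$. If the cells are programmed individually, the capacity is known to be at most $\ln(\Gamma D)$ nats, where $\Gamma$ is a parameter of the write channel, assumed finite. We show that there is a universal constant $c^*$ such that the capacity under joint programming is at most $\ln(\Gamma D)+c^*$ for every such channel and every $D$, and equals $\ln(\Gamma D)+c^*+o(1)$ as $D\to\infty$ whenever the outputs have densities on $\R^d$. Counting the possible programming histories gives $c^*\le 1$. Our main result is that this bound cannot be approached: $c^*\le 1-1/e$. A covering construction gives $c^*\ge 1-\gamma$, where $\gamma$ is Euler's constant; the exact value remains open. For uniform additive noise with integer $\Gamma$ and $D=1+\zeta$, we determine the capacity up to $o(\zeta)$ as $\zeta\to0$. The upper bounds are proved by the polynomial method. Lastly, we show that a rewritable memory and an ordinary memoryless channel can store strictly more together than separately.
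\end{abstract}

\section{Introduction}\label{sec:intro}

Phase-change, resistive, and other non-volatile memories cannot set a cell to a prescribed value in one step. The controller applies a pulse, reads the result, and tries again if necessary. Further attempts allow more information to be stored, but they take time and wear the cells. The tradeoff between the number of attempts and the amount of stored information is therefore a basic characteristic of such a memory.

This tradeoff is usually studied for a controller which decides whether to reprogram a cell by looking at that cell alone. A controller that reads the whole array has more options, since it can choose the representation of the message according to the noise that has already occurred. For example, suppose that the write noise is uniform on an interval whose width divides the input range, and that we may spend $5\%$ more attempts than there are cells. Programming the cells individually turns this budget into $0.049$ additional nats per cell. We will see that the best joint scheme turns it into between $0.147$ and $0.160$ nats.

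To be precise, we model an attempt as one use of a channel $W$, whose output replaces the content of the cell and is read without noise. A \emph{programming scheme} selects the next cell and the next input as an arbitrary function of the past, and it writes every cell at least once. Its \emph{average delay} is the expected number of attempts per cell. We denote by $F(W,D)$ the capacity with average delay at most $D$. Let $\Gamma$ be the total mass of the upper envelope $\sup_x W(y|x)$, and assume that $\Gamma<\infty$. We prove that a single constant $c^*$ satisfies
\begin{equation}\label{eq:intro1}
F(W,D)\le \ln(\Gamma D)+c^*
\end{equation}
for all $W$ and all $D\ge1$, and that the gap in~\eqref{eq:intro1} vanishes as $D\to\infty$ whenever the outputs have densities on $\R^d$. Moreover,
\begin{equation}\label{eq:intro2}
0.422\ldots=1-\gamma\le c^*\le 1-\frac1e=0.632\ldots
\end{equation}
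For uniform additive noise with integer $\Gamma$, we also prove that as $\zeta\to0$,
\begin{equation}\label{eq:intro3}
F(W,1+\zeta)=\ln\Gamma+\zeta\Big(\ln\frac1\zeta-\ln\ln\frac1\zeta+1+o(1)\Big).
\end{equation}

Rewritable channels were introduced by Lastras-Monta\~no, Franceschini, Mittelholzer, and Sharma. For individually programmed cells they proved the upper bound $\ln(\Gamma D)$, and they found the capacity for uniform noise, which equals this bound when $\Gamma$ is an integer~\cite{LFMS14,LMF10}. Cells with a hidden state were studied in~\cite{VTLF14}, and discrete cells by Bunte and Lapidoth~\cite{BL10,BL11}. Weissman~\cite{W10} treated a memory which is written once, read as a whole, and then selectively rewritten once, by extending the coding theorem of Gel'fand and Pinsker~\cite{GP80}.

The present work starts from the paper of Horovitz, Yaakobi, En Gad, and Bruck~\cite{HYEB19}, who optimized individual programming of binary cells and asked about multilevel cells and parallel programming. Our model includes both, provided that the delay is measured by the number of attempts. As far as we know, the only upper bound that was available for unrestricted schemes is a counting argument, which appears in the work of Dedi\'c, Itkis, Reyzin, and Russell on steganography~\cite[Lemma~1]{DIRR09}. In our notation it gives $c^*\le1$, and it misses the term $\ln\ln(1/\zeta)$ in~\eqref{eq:intro3}.

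The main contribution of this paper is a converse that goes below the counting bound. The difficulty is that the set of values which is acceptable in one cell may change whenever another cell is reprogrammed, and this may happen any number of times. We handle it by a dimension argument, which does not depend on the order of the attempts. The argument is a weighted form of the one by which Balister, Bollob\'as, Lee, and Narayanan found the smallest percolating sets in line percolation~\cite[Theorem~2.3]{BBLN18}. We combine it with labels that play the role of the orders of vanishing in the method of multiplicities~\cite{DKSS13}, in a way close to the work of Yu and Zhao on joints~\cite{YZ23}. Our lower bound is an iterated covering argument in the spirit of~\cite{GP80,W10}.

Section~\ref{sec:def} defines the model, and Section~\ref{sec:red} reduces it to a single cell type, for which Section~\ref{sec:scheme} gives a programming scheme. Section~\ref{sec:small} develops the converse and proves~\eqref{eq:intro3}, and Section~\ref{sec:large} proves the upper bound in~\eqref{eq:intro2}. Section~\ref{sec:comb} shows that the capacity is not additive. Open questions are listed in Section~\ref{sec:conc}.

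\section{Definitions and Basic Properties}\label{sec:def}

Logarithms are natural, $h$ is the binary entropy function, and $[q]=\{0,\ldots,q-1\}$. All sets and functions are assumed to be measurable.

A \emph{cell} $W$ is a family of probability densities $W(y|x)$ on an output space $\cY$, indexed by the inputs $x$. Either $\cY$ is a finite set with counting measure, or it is a subset of $\R^d$ with Lebesgue measure. In the second case we call the cell \emph{analog}. An attempt with input $x$ replaces the content of the cell by a sample from $W(\cdot|x)$, independently of the past.

The \emph{envelope} $w$ of $W$ is the essential supremum of the family $\{W(\cdot|x)\}_x$. That is, $W(\cdot|x)\le w$ almost everywhere for each $x$, and $w=\sup_jW(\cdot|x_j)$ for some sequence of inputs $x_j$. We set
$$\Gamma=\int_\cY w(y)\,dy,$$
and assume throughout that $\Gamma<\infty$. This always holds when $\cY$ is finite. For inputs in an interval of length $L$, additive Gaussian noise of variance $\sigma^2$ gives $\Gamma=1+L/(\sigma\sqrt{2\pi})$, and additive uniform noise of width $a$ gives $\Gamma=1+L/a$.

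A \emph{programming scheme} for $n$ cells is a possibly randomized rule which, given all the values read so far, either selects a cell and an input for the next attempt, or stops. It may stop only after every cell has been written. Its \emph{average delay} is the expected number of attempts divided by $n$. Thus, as in~\cite{BL10} and unlike in~\cite{HYEB19}, the average delay is at least one. We do not limit the number of attempts on a single cell, so our upper bounds also hold under any such limit.

A \emph{code} of size $M$ consists of $M$ schemes, one for each message, and a decoder which sees only the final state $Y\in\cY^n$. A rate $R$ is \emph{achievable with delay $D$} if for all large $n$ there is a code of size at least $e^{nR}$, all of whose schemes have average delay at most $D$, such that the average error probability tends to zero.

\begin{problem}\label{prob:main}
Given a cell $W$ and an average delay $D\ge1$, find the supremum $F(W,D)$ of the rates which are achievable with delay $D$.
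\end{problem}

The \emph{uniform cell} $U$ has a single input, and every attempt produces a uniform value in $\T=[0,1)$, which we regard as a group under addition modulo one. It is analog and has $\Gamma=1$. We write
$$F(D)=F(U,D),\qquad c^*=\sup_{D\ge1}\big(F(D)-\ln D\big).$$

Suppose that the decoder is given, for each uniform cell, the list of values which successive attempts would produce. These lists are independent of the message, and given them the final state is determined by the number of attempts on each cell. A positive integer of mean $D$ has entropy at most $Dh(1/D)$, which is concave and increasing in $D$. Fano's inequality therefore gives the \emph{counting bound}
\begin{equation}\label{eq:count}
F(D)\le Dh(1/D)<\ln D+1 .
\end{equation}

For the uniform cell the messages can be removed from the problem. We say that a pair $(R,D)$ is \emph{attainable} if for all large $n$ there are a scheme with average delay at most $D$ and a set $A_n\subseteq\T^n$ such that $\vol(A_n)\le e^{-nR}$ and $\Pr(Y\in A_n)\to1$.

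\begin{lemma}\label{lem:target}
$F(D)$ is the supremum of all $R$ such that $(R,D)$ is attainable.
\end{lemma}
\begin{proof}
In a code of size $M$ with average error probability $\epsilon$, at least half of the messages have error probability at most $2\epsilon$. Their decoding sets are disjoint, so one of them has volume at most $2/M$. Hence, if $R$ is achievable then $(R',D)$ is attainable for all $R'<R$.

Conversely, let $(R,D)$ be attainable, let $0<R'<R$, and choose $M=\lceil e^{nR'}\rceil$ independent uniform shifts $s_m\in\T^n$. To store $m$, run the given scheme while subtracting the $i$-th coordinate of $s_m$ from every value read in cell $i$. The decoder looks for a unique $m$ such that the final state is in $A_n+s_m$. Averaged over the shifts, the error probability is at most $\Pr(Y\notin A_n)+Me^{-nR}$, which tends to zero.
\end{proof}

\section{Reduction to the Uniform Cell}\label{sec:red}

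In this section we show that the uniform cell controls all other cells. The second part of the next lemma is a version of the superposition coding of~\cite{LMF10}.

\begin{lemma}\label{lem:sim}
The following properties hold.
\begin{enumerate}
\item For every cell $W$ and $D\ge1$, $F(W,D)\le F(\Gamma D)$.
\item Let $W$ be analog and $0<s\le1$. Suppose that $\rho_1,\ldots,\rho_k$ are probability densities on disjoint sets $P_1,\ldots,P_k$, and that for each $j$ some input $x_j$ satisfies $W(\cdot|x_j)\ge s\rho_j$. Then $F(W,D)\ge\ln k+F(sD)$ for all $D\ge1/s$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Let $g:\T\to\cY$ map the uniform distribution to the density $w/\Gamma$. To emulate an attempt with input $x$, reprogram the corresponding uniform cell until its value $z$ is accepted, where $z$ is accepted with probability $W(g(z)|x)/w(g(z))$. Each attempt is accepted with probability $1/\Gamma$, and given acceptance $g(z)$ has density $W(\cdot|x)$. The decoder applies $g$ to every cell. This converts a code for $W$ into a code for $U$ with the same error probability, and multiplies the average delay by $\Gamma$.

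2) Let $g_j:P_j\to\T$ map $\rho_j$ to the uniform distribution. Such a map exists since $\rho_j$ has no atoms. A message consists of a word $(j_1,\ldots,j_n)$ and a message of a code for $U$ with delay $sD$. To emulate an attempt on cell $i$, where $j_i=j$, apply $x_j$ until the value $y$ is accepted, where $y$ is accepted with probability $s\rho_j(y)/W(y|x_j)$. This takes $1/s$ attempts on average, the accepted value lies in $P_j$, and $g_j(y)$ is uniform. The decoder reads $j_i$ from the final value of cell $i$, applies $g_{j_i}$, and uses the decoder for $U$.
\end{proof}

\begin{theorem}\label{thm:univ}
For every cell $W$ and every $D\ge1$, we have $F(W,D)\le\ln(\Gamma D)+c^*$. If $W$ is analog, then
$$\lim_{D\to\infty}\big(F(W,D)-\ln(\Gamma D)\big)=c^*.$$
\end{theorem}
\begin{proof}
The upper bound follows from the first part of Lemma~\ref{lem:sim}. For the limit, fix $D_0\ge1$ and $0<\epsilon<1$, and write $w=\sup_jW(\cdot|x_j)$. Let $V_j$ be the set of all $y$ for which $j$ is the first index with $W(y|x_j)\ge(1-\epsilon)w(y)$. These sets cover almost all of $\cY$, so for some $m$ the integral of $w$ over $V_1\cup\cdots\cup V_m$ is at least $(1-\epsilon)\Gamma$.

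For large $D$, put $\sigma=D_0/((1-\epsilon)D)$. Cut each of $V_1,\ldots,V_m$ into pieces $P$ with $\int_Pw=\sigma$, and discard the remainders. There are at least $(1-\epsilon)\Gamma/\sigma-m$ pieces. The densities $w\one_P/\sigma$ satisfy the second part of Lemma~\ref{lem:sim} with $s=D_0/D$, and therefore
$$F(W,D)\ge\ln\Big(\frac{(1-\epsilon)^2\Gamma D}{D_0}-m\Big)+F(D_0).$$
Thus, the lower limit of $F(W,D)-\ln(\Gamma D)$ is at least $F(D_0)-\ln D_0+2\ln(1-\epsilon)$. Let $\epsilon\to0$ and take the supremum over $D_0$.
\end{proof}

For uniform noise the reduction can be exact at every delay.

\begin{lemma}\label{lem:fold}
Let $W$ have inputs in an interval and additive uniform noise, and assume that $\Gamma$ is an integer. Then $F(W,D)=\ln\Gamma+F(D)$ for all $D\ge1$.
\end{lemma}
\begin{proof}
After scaling, the input is $x\in[0,\Gamma-1]$ and the output is uniform on $[x,x+1)$. The lower bound follows from the second part of Lemma~\ref{lem:sim}, with the integer inputs and $s=1$.

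For every input $x$, the value $y\bmod1$ is uniform on $\T$, and together with $x$ it determines $y$. Hence, a scheme for $W$ can be run on uniform cells, where it ends in $Y\bmod1$. As in Lemma~\ref{lem:target}, a reliable code of size $M$ has a reliable message whose decoding set in $[0,\Gamma)^n$ has volume at most $2\Gamma^n/M$. Reduction modulo one does not increase volume, so Lemma~\ref{lem:target} gives the upper bound.
\end{proof}

\begin{remark}
The first part of Lemma~\ref{lem:sim} uses only the fact that the density of each attempt is at most $w$. Hence, the upper bound in Theorem~\ref{thm:univ} remains valid when the channel changes between attempts, as in~\cite[Section~V]{HYEB19}, provided that $\Gamma$ is computed from a common envelope.
\end{remark}

\section{A Programming Scheme for the Uniform Cell}\label{sec:scheme}

For $D>1$, let $\lambda(D)$ be the unique positive solution of
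\begin{equation}\label{eq:lambda}
D=1+\frac{e^{-\lambda}}{\lambda},
\end{equation}
and let $E_1(\lambda)=\int_\lambda^\infty x^{-1}e^{-x}dx$ be the exponential integral. The following scheme shrinks the set of allowed values of every cell in many small steps. In each step, a covering code selects parts to be removed which contain unusually few of the current values.

\begin{theorem}\label{thm:lower}
For $D>1$ and $\lambda=\lambda(D)$,
$$F(D)\ge E_1(\lambda)+e^{-\lambda}.$$
In particular, $c^*\ge1-\gamma$.
\end{theorem}
\begin{proof}
Fix integers $m\ge2$ and $L\ge1$. Put $\epsilon=1/m$, and for $1\le k\le mL$ put
$$b_k=(1-\epsilon)^k,\qquad \delta_k=e^{-\lambda/b_k}.$$
Let $d(\cdot\|\cdot)$ be the binary divergence. A uniform word in $[m]^n$ agrees with a given word in at most $\epsilon\delta_kn$ positions with probability $\pi_k=e^{-nd(\epsilon\delta_k\|\epsilon)+o(n)}$. By the union bound, there is a list of $M_k=\lceil(n\ln m)/\pi_k\rceil+1$ words such that every word in $[m]^n$ agrees with some word of the list in at most $\epsilon\delta_kn$ positions.

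The scheme first writes every cell once and sets $B_i=\T$ for all $i$. It then performs $mL$ stages. Before stage $k$, the set $B_i$ has measure $(1-\epsilon)^{k-1}$ and contains the value of cell $i$. Cut $B_i$ from left to right into $m$ parts of equal measure, and let $u_i\in[m]$ be the part which contains this value. Choose a word $c$ in the $k$-th list which agrees with $u$ in at most $\epsilon\delta_kn$ positions, and remove part $c_i$ from $B_i$ for every $i$. Finally, reprogram each cell with $u_i=c_i$ until its value is in the new set $B_i$. This takes $1/b_k$ attempts on average for each such cell.

The final sets $B_i$ depend only on the chosen words. Hence, the final state always lies in a fixed union of $\prod_kM_k$ product sets, each of volume $b_{mL}^n$. It follows that all rates below
$$R_m=\sum_{k=1}^{mL}\big(-\ln(1-\epsilon)-d(\epsilon\delta_k\|\epsilon)\big)$$
are attainable with delay $D_m=1+\sum_k\epsilon\delta_k/b_k$.

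Uniformly in $0<\delta\le1$, we have
$$-\ln(1-\epsilon)-d(\epsilon\delta\|\epsilon)=\epsilon\delta(1-\ln\delta)+O(\epsilon^2).$$
Let $m\to\infty$ with $L$ fixed, so that $b_k-e^{-k/m}\to0$ uniformly in $k$. The sums converge to integrals over $t=k/m\in[0,L]$, and the substitution $x=\lambda e^t$ gives
$$R_m\to\int_\lambda^{\lambda e^L}\frac{1+x}{x}e^{-x}dx,\quad
D_m\to1+\int_\lambda^{\lambda e^L}\frac{e^{-x}}{\lambda}dx.$$
The second limit is strictly smaller than $D$, so by Lemma~\ref{lem:target} the first is at most $F(D)$. Letting $L\to\infty$ proves the bound.

As $D\to\infty$, we have $\lambda D\to1$ and $E_1(\lambda)=-\ln\lambda-\gamma+o(1)$, which gives $c^*\ge1-\gamma$.
\end{proof}

\section{An Algebraic Upper Bound}\label{sec:small}

In this section we first replace the scheme by a potential function, and then bound the potential by counting dimensions.

For a function on $[q]^n$, we denote by $\E$ its average over $[q]^n$ and by $\E_i$ its average over the $i$-th coordinate only. The point obtained from $y$ by replacing $y_i$ with $z$ is denoted by $y^{i,z}$. Let $\lambda>0$, and let $f$ be a positive function on $[q]^n$ with $\E f=1$. A \emph{$\lambda$-potential} for $f$ is a function $\varphi:[q]^n\to\R$ such that for all $y$,
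\begin{equation}\label{eq:pot}
\varphi(y)=\max\Big\{\ln f(y),\ \max_i\E_i\varphi(y)-\lambda\Big\}.
\end{equation}
This is the dynamic programming equation of a controller which pays $\lambda$ for each attempt and receives $\ln f$ when it stops. A solution exists, since the iterates of~\eqref{eq:pot} which start from $\ln f$ are nondecreasing and bounded by $\max\ln f$.

The next lemma is a routine approximation, and it is proved in the appendix.

\begin{lemma}\label{lem:disc}
Suppose that a scheme for $n$ uniform cells has average delay at most $D$ and ends in a set $A$ with probability $p$. For every $\epsilon>0$ there are an integer $q$, a set $A'\subseteq[q]^n$ with $|A'|/q^n\le\vol(A)+\epsilon$, and a scheme for cells with uniform values in $[q]$ which has the following properties. It first writes every cell once. The number of further attempts is bounded, and its mean is at most $n(D-1)+\epsilon$. It ends in $A'$ with probability at least $p-3\epsilon$.
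\end{lemma}

\begin{lemma}\label{lem:pot}
Let $\lambda>0$. Suppose that $\E\varphi\le n\Lambda$ for all $n$, $q$, $f$, and every $\lambda$-potential $\varphi$ for $f$. Then $F(D)\le\Lambda+\lambda(D-1)$ for all $D\ge1$.
\end{lemma}
\begin{proof}
Taking $f=1$ shows that $\Lambda\ge0$, so it suffices to consider an attainable pair $(R,D)$ with $R>0$. Apply Lemma~\ref{lem:disc} with $\epsilon=e^{-nR}$. For large $n$, the set $A'$ has density $0<\nu\le2e^{-nR}$, and it contains the final state $Y$ with probability $1-o(1)$. Let $f=(1+\one_{A'}/\nu)/2$. Since $f\ge1/2$ everywhere and $f\ge e^{nR}/4$ on $A'$, the expectation of $\ln f(Y)$ is at least $nR-o(n)$.

Let $\varphi$ be a $\lambda$-potential for $f$. After every cell has been written once the state is uniform, so its expected potential is $\E\varphi$. By~\eqref{eq:pot}, each further attempt increases the potential by at most $\lambda$ in conditional expectation, and $\ln f(Y)\le\varphi(Y)$. Optional stopping gives
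$$nR-o(n)\le\E\varphi+\lambda\big(n(D-1)+\epsilon\big).$$
The claim follows from Lemma~\ref{lem:target}.
\end{proof}

The following lemma is the weighted form of the argument in~\cite{BBLN18}. A \emph{line} in $X^n$ is a set obtained by fixing all the coordinates but one.

\begin{lemma}\label{lem:rank}
Let $X$ be a finite set, let $S\subseteq X$ have $r\ge1$ elements, and let $\Psi:X^n\to\R$. Call $v\in X^n$ \emph{stable} if no line through $v$ contains $r$ points at which $\Psi$ is strictly larger than $\Psi(v)$. Then
$$\sum_{v\in S^n}e^{\Psi(v)}\le\sum_{v\ \mathrm{stable}}e^{\Psi(v)}.$$
\end{lemma}
\begin{proof}
Assign distinct real numbers $t_a$ to the elements $a\in X$, and put $\xi_a=(1,t_a,\ldots,t_a^{r-1})$. Any $r$ of these vectors form a basis of $\R^r$. For $v\in X^n$, let $\xi_v=\xi_{v_1}\otimes\cdots\otimes\xi_{v_n}$.

If $v$ is not stable, then $\xi_v$ is a linear combination of the vectors of $r$ points which lie on a line through $v$ and have larger values of $\Psi$. By induction in decreasing order of $\Psi$, every $\xi_v$ lies in the span of the vectors $\xi_{v'}$ with $v'$ stable and $\Psi(v')\ge\Psi(v)$. The vectors $\xi_v$ with $v\in S^n$ are linearly independent. Hence, for every $t\in\R$,
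$$|\{v\in S^n:\Psi(v)>t\}|\le|\{v\ \mathrm{stable}:\Psi(v)>t\}|.$$
Multiply by $e^t$ and integrate over $t$.
\end{proof}

Equation~\eqref{eq:pot} controls the average of $\varphi$ on a line, whereas Lemma~\ref{lem:rank} needs the number of better points. To pass from one to the other, we attach a real label to every cell. The labels are only a device of the proof.

\begin{lemma}\label{lem:label}
Let $Z\subseteq[q]^n$ and $0<\lambda\le B$. Let $\Psi(y,\alpha)$ be a real function on $[q]^n\times[0,\infty)^n$ which is Riemann integrable in $\alpha$ on bounded boxes. Suppose that for every $(y,\alpha)$ with $y\notin Z$ there are an index $i$ and a function $a:[q]\to(-\infty,B]$ with average $\lambda$ such that
$$\Psi(y^{i,z},\alpha^{i,\beta})>\Psi(y,\alpha)\quad\text{whenever }0\le\beta<a(z).$$
Then
$$\sum_{y\in[q]^n}\int_{[0,\lambda)^n}e^{\Psi(y,\alpha)}d\alpha\le\sum_{y\in Z}\int_{[0,\infty)^n}e^{\Psi(y,\alpha)}d\alpha .$$
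\end{lemma}
\begin{proof}
For an integer $\ell\ge1$, let $J$ be the set of multiples of $\lambda/\ell$ in $[0,B]$. Apply Lemma~\ref{lem:rank} with
$$X=[q]\times J,\qquad S=[q]\times\big(J\cap[0,\lambda)\big),$$
so that $r=q\ell$. Consider a point $(y,\alpha)\in X^n$ with $y\notin Z$. For every $z$, at least $a(z)\ell/\lambda$ labels $\beta\in J$ satisfy $\beta<a(z)$; this is also true when $a(z)\le0$. Summing over $z$, the line in direction $i$ has at least $q\ell$ points with a strictly larger value of $\Psi$. Thus, every stable point has $y\in Z$. Multiply the inequality of Lemma~\ref{lem:rank} by $(\lambda/\ell)^n$ and let $\ell\to\infty$.
\end{proof}

In both of our applications, $\varphi$ is a $\lambda$-potential for $f$ and
$$Z=\{y:\varphi(y)=\ln f(y)\}.$$
By~\eqref{eq:pot}, for every $y\notin Z$ there is an index $i$ such that
\begin{equation}\label{eq:u}
u(z)=\varphi(y^{i,z})-\varphi(y)\quad\text{has average }\lambda .
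\end{equation}

\begin{theorem}\label{thm:small}
Every $\lambda$-potential satisfies
$$\E e^{\varphi}\le\Big(1+\frac{e^{-\lambda}}{\lambda}\Big)^n.$$
Consequently, $F(D)\le\ln D+e^{-\lambda(D)}$ for all $D>1$.
\end{theorem}
\begin{proof}
Let $\omega(\beta)=0$ for $\beta<\lambda$ and $\omega(\beta)=\beta$ for $\beta\ge\lambda$, and put
$$\Psi(y,\alpha)=\varphi(y)-\sum_{j=1}^n\omega(\alpha_j).$$
For $y\notin Z$, take $i$ and $u$ as in~\eqref{eq:u}. Since $\omega(\alpha_i)\ge0$ and $\omega(\beta)\le\beta$,
$$\Psi(y^{i,z},\alpha^{i,\beta})-\Psi(y,\alpha)\ge u(z)-\beta.$$
Lemma~\ref{lem:label} applies with $a=u$ and $B=\lambda+\max\varphi-\min\varphi$, and gives
$$\lambda^n\sum_ye^{\varphi(y)}\le(\lambda+e^{-\lambda})^n\sum_{y\in Z}f(y)\le(\lambda+e^{-\lambda})^nq^n.$$
This is the first claim. By Jensen's inequality and Lemma~\ref{lem:pot},
$$F(D)\le\ln\Big(1+\frac{e^{-\lambda}}{\lambda}\Big)+\lambda(D-1),$$
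and the choice $\lambda=\lambda(D)$ gives the second.
\end{proof}

Together with the scheme of Section~\ref{sec:scheme}, this solves Problem~\ref{prob:main} asymptotically for uniform noise and a small budget.

\begin{corollary}\label{cor:small}
Let $W$ be as in Lemma~\ref{lem:fold}, let $\zeta>0$, and let $\lambda>0$ solve $\lambda e^\lambda=1/\zeta$. Then
$$\zeta(\lambda+1)-\frac{\zeta}{\lambda+1}\le F(W,1+\zeta)-\ln\Gamma\le\zeta(\lambda+1).$$
In particular, \eqref{eq:intro3} holds.
\end{corollary}
\begin{proof}
Here $\lambda=\lambda(1+\zeta)$ and $e^{-\lambda}=\zeta\lambda$. By Jensen's inequality,
$$E_1(\lambda)=e^{-\lambda}\int_0^\infty\frac{e^{-x}}{\lambda+x}dx\ge\frac{e^{-\lambda}}{\lambda+1}=\zeta-\frac{\zeta}{\lambda+1}.$$
Now combine Lemma~\ref{lem:fold} with Theorems~\ref{thm:lower} and~\ref{thm:small}, and use $\ln(1+\zeta)\le\zeta$. Finally, $\lambda=\ln(1/\zeta)-\ln\ln(1/\zeta)+o(1)$ as $\zeta\to0$.
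\end{proof}

\section{Large Average Delay}\label{sec:large}

As $D\to\infty$, the bound of Theorem~\ref{thm:small} and the counting bound both become $\ln D+1+o(1)$. In this section we go below this value. The idea is to let the price of a label depend on the contents of the cells. The price is small unless the value in the cell is likely to be final, as judged by a smoothed version of $f$. At the points of $Z$ it is then large in all the cells at once.

\begin{theorem}\label{thm:main}
$c^*\le1-1/e$.
\end{theorem}
\begin{proof}
Fix $\lambda,\eta>0$, and let $\varphi$ be a $\lambda$-potential for $f$.

\emph{Step 1: the weight of a label.} The map $v\mapsto\eta(v-1+e^{-v})$ is a continuous increasing bijection of $[0,\infty)$. Let $v(\beta)$ be its inverse, and put $\kappa(\beta)=\lambda e^{v(\beta)}$. For $s\ge0$,
$$\ln(1+e^vs)=v+\ln(e^{-v}+s)\le v+e^{-v}+s-1.$$
Taking $s=\lambda\mu$, we get that for all $\beta,\mu\ge0$,
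\begin{equation}\label{eq:k1}
\eta\ln\big(1+\kappa(\beta)\mu\big)\le\eta\lambda\mu+\beta .
\end{equation}
Changing the variable from $\beta$ to $v$, we also get
\begin{equation}\label{eq:k2}
\begin{split}
\int_0^\infty\kappa(\beta)^{-\eta}d\beta&=\lambda^{-\eta}\int_0^\infty\eta e^{-\eta v}(1-e^{-v})dv\\
&=\frac{\lambda^{-\eta}}{1+\eta}.
\end{split}
\end{equation}

\emph{Step 2: smoothing.} Define
$$G(y,\alpha)=\frac1{q^n}\sum_{y'\in[q]^n}f(y')\prod_{j=1}^n\big(1+q\kappa(\alpha_j)\one[y'_j=y_j]\big).$$
Keeping only the term $y'=y$ gives
\begin{equation}\label{eq:G1}
G(y,\alpha)\ge f(y)\prod_j\kappa(\alpha_j),
\end{equation}
and averaging over $y$ gives
\begin{equation}\label{eq:G2}
\E\,G(\cdot,\alpha)=\prod_j\big(1+\kappa(\alpha_j)\big).
\end{equation}
Next, fix an index $i$ and the pairs $(y_j,\alpha_j)$ for $j\ne i$. Let $G_0>0$ be the expression which defines $G$ with the $i$-th factor omitted. Let $\mu(z)/q$ be the fraction of $G_0$ that comes from the terms with $y'_i=z$. Then $\mu$ is nonnegative with average one, and
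\begin{equation}\label{eq:G3}
G(y^{i,z},\alpha^{i,\beta})=G_0\big(1+\kappa(\beta)\mu(z)\big).
\end{equation}
In particular, $G(y,\alpha)\ge G_0$.

\emph{Step 3: the dimension argument.} Put
$$\Psi(y,\alpha)=(1+\eta)\varphi(y)-\eta\ln G(y,\alpha),$$
which is continuous in $\alpha$. For $y\notin Z$, take $i$ and $u$ as in~\eqref{eq:u}, take $\mu$ as in~\eqref{eq:G3}, and let
$$a(z)=(1+\eta)u(z)-\eta\lambda\mu(z).$$
The average of $a$ is $(1+\eta)\lambda-\eta\lambda=\lambda$, and $a$ is at most $B=\lambda+(1+\eta)(\max\varphi-\min\varphi)$. By~\eqref{eq:G3} and~\eqref{eq:k1},
\begin{align*}
\Psi(y^{i,z},&\alpha^{i,\beta})-\Psi(y,\alpha)\\
&\ge(1+\eta)u(z)-\eta\ln\big(1+\kappa(\beta)\mu(z)\big)\\
&\ge a(z)-\beta .
\end{align*}
Hence, Lemma~\ref{lem:label} applies.

\emph{Step 4: the two sides.} For $y\in Z$, inequality~\eqref{eq:G1} gives
$$e^{\Psi(y,\alpha)}=\frac{f(y)^{1+\eta}}{G(y,\alpha)^{\eta}}\le f(y)\prod_j\kappa(\alpha_j)^{-\eta}.$$
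By~\eqref{eq:k2}, the right side in Lemma~\ref{lem:label} is therefore at most
$$q^n\Big(\frac{\lambda^{-\eta}}{1+\eta}\Big)^n.$$
For $\alpha\in[0,\lambda)^n$, Jensen's inequality, equation~\eqref{eq:G2}, and the monotonicity of $\kappa$ give $\E\ln G(\cdot,\alpha)\le n\ln(1+\kappa(\lambda))$. By Jensen's inequality again, the left side in Lemma~\ref{lem:label} is at least
$$(q\lambda)^n\exp\Big((1+\eta)\E\varphi-n\eta\ln\big(1+\kappa(\lambda)\big)\Big).$$
Comparing the two and using $\ln(1+x)\le x$, we conclude that
$$\frac{\E\varphi}{n}\le-\ln\lambda-\frac{\ln(1+\eta)}{1+\eta}+\kappa(\lambda).$$

Now choose $\eta=e-1$ and $\lambda=1/D$. Lemma~\ref{lem:pot} yields
$$F(D)\le\ln D+1-\frac1e+\frac{e^{v(1/D)}}{D}.$$
The last term vanishes as $D\to\infty$. By Theorem~\ref{thm:univ} for the uniform cell, $F(D)-\ln D\to c^*$, and the claim follows.
\end{proof}

Theorems~\ref{thm:univ}, \ref{thm:lower}, and~\ref{thm:main} give our answer to Problem~\ref{prob:main} for general cells. Note that the upper bound has no error term.

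\begin{corollary}\label{cor:main}
For every cell $W$ with $\Gamma<\infty$ and every $D\ge1$,
$$F(W,D)\le\ln(\Gamma D)+1-\frac1e .$$
If $W$ is analog, then $F(W,D)=\ln(\Gamma D)+c^*+o(1)$ as $D\to\infty$, where $c^*$ does not depend on $W$ and $1-\gamma\le c^*\le1-1/e$.
\end{corollary}

For the uniform cell, and hence for the cells of Lemma~\ref{lem:fold}, the bounds are close at every delay.

\begin{corollary}\label{cor:all}
For all $D>1$ and $\lambda=\lambda(D)$,
$$E_1(\lambda)+e^{-\lambda}\le F(D)\le\ln D+\min\Big\{e^{-\lambda},1-\frac1e\Big\},$$
and the two bounds differ by less than $0.26$ nats.
\end{corollary}
\begin{proof}
Only the last claim is new. Let
$$\psi(\lambda)=\ln(1+e^{-\lambda}/\lambda)-E_1(\lambda).$$
The difference between the bounds is the minimum of $\psi(\lambda)$ and $\psi(\lambda)-e^{-\lambda}+1-1/e$. Since
$$\psi'(\lambda)=-\frac{e^{-\lambda}(1-e^{-\lambda})}{\lambda(\lambda+e^{-\lambda})}$$
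lies between $-e^{-\lambda}$ and $0$, the first function is decreasing and the second is increasing. They meet when $e^{-\lambda}=1-1/e$, where their value is $0.253\ldots$
\end{proof}

Table~\ref{tab:num} compares these bounds with individual programming and with the counting bound.

\begin{table}[h]
\centering
\caption{The uniform cell, in nats per cell, to three decimals.}\label{tab:num}
\begin{tabular}{|c|c|c|c|c|}
\hline
$D$ & Individual & Lower bound & Upper bound & Counting\\
\hline
1.01 & 0.010 & 0.042 & 0.044 & 0.056\\
1.05 & 0.049 & 0.147 & 0.159 & 0.201\\
1.2 & 0.182 & 0.395 & 0.448 & 0.541\\
2 & 0.693 & 1.053 & 1.260 & 1.386\\
10 & 2.303 & 2.723 & 2.935 & 3.251\\
\hline
\end{tabular}
\end{table}

\section{Combined Programming of Two Memories}\label{sec:comb}

Many converse proofs bound the contribution of each channel use regardless of which other channels are used alongside it. In this section we show that Theorem~\ref{thm:main} does not have this property. Next to a suitable ordinary channel, the uniform cell contributes its full counting bound.

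Fix an integer $k\ge2$, and let $\theta=1-1/k$ and $\tau=k\ln(1/\theta)$. An \emph{auxiliary cell} holds an element of $\mathbb{Z}_k$ and is written exactly once. Its \emph{free} input takes no time and produces a uniform element. For each $b\in\mathbb{Z}_k$, the input ``not $b$'' takes $\tau$ time units and produces a uniform element other than $b$. An attempt on a uniform cell takes one time unit. A \emph{block} consists of one uniform cell and $m$ auxiliary cells, and we measure rate and average time per block.

\begin{theorem}\label{thm:comb}
If the two kinds of cells are coded separately with total average time $t$, then the total rate is at most
$$t/k+\ln k-1/e.$$
If they are programmed jointly, then there are average times $t=t_m$ for which the rate
$$t/k+kh(1/k)-1-o(1)$$
is achievable, where $o(1)\to0$ as $m\to\infty$. For every $k\ge2$ and all large $m$, the second rate is strictly larger.
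\end{theorem}
\begin{proof}
For each input of an auxiliary cell, the divergence of the output from the uniform distribution equals the time divided by $k$. Hence, if the uniform cells receive time $D$, the auxiliary cells store at most $(t-D)/k$ nats. By Corollary~\ref{cor:main}, the total is at most $\ln D+1-1/e+(t-D)/k$, which is largest at $D=k$.

For the joint scheme, divide $\T$ into $m$ equal arcs, one for each auxiliary cell of the block. Reprogram the uniform cell until it lands in an arc whose auxiliary cell is still unwritten, and write that cell with the free input. If the result is $0$, write all the remaining auxiliary cells with ``not $0$'' and declare success. Otherwise repeat, and declare failure if no unwritten auxiliary cell is left.

Success has probability $p=1-\theta^m$. On success, exactly one auxiliary cell holds $0$ and the uniform cell lies in its arc. These states have normalized volume $\theta^m/(k-1)$ in the group $\T\times\mathbb{Z}_k^m$. On failure no auxiliary cell holds $0$, and these states have volume $\theta^m$. Run the scheme independently on $n$ blocks. With high probability $pn+o(n)$ blocks succeed, and there are $e^{nh(p)+o(n)}$ choices for their positions. Both kinds of cells are invariant under shifts, so the random shifts of Lemma~\ref{lem:target} achieve every rate below
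$$R=m\ln(1/\theta)+p\ln(k-1)-h(p).$$
The average time is
\begin{align*}
t&=\sum_{j=0}^{m-1}\theta^j\frac{m}{m-j}+\tau\Big(m-\sum_{j=0}^{m-1}\theta^j\Big)\\
&=k+\tau(m-k)+o(1),
\end{align*}
where we used $m/(m-j)\le j+1$ and dominated convergence. Therefore,
$$R-\frac tk\to\ln(k-1)+k\ln\frac1\theta-1=kh(1/k)-1.$$
The limiting gain over separate coding is at least $(k-1)\ln\frac{k}{k-1}-1+1/e$. It is positive for $k=2$ and increases with $k$.
\end{proof}

\section{Conclusion}\label{sec:conc}

We studied rewritable memory cells under arbitrary adaptive programming. For analog cells with finite $\Gamma$, the capacity at large average delay is determined by one universal constant, which is strictly below the value given by counting. For uniform noise with integer $\Gamma$ and average delay $1+\zeta$, we found the capacity up to $o(\zeta)$. We did not determine $c^*$, and we do not know whether the scheme of Section~\ref{sec:scheme} is optimal. Other open directions are sharp bounds for cells with a few levels, and the tradeoff in which the delay is the number of parallel rounds.

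\appendices
\section{Proof of Lemma~\ref{lem:disc}}

We may write every cell once at the start, and postpone looking at its value until the original scheme would have written it. This changes neither the distribution of the final state nor that of the number of attempts. Let $X_0$ be the private randomness of the scheme, let $X_1,\ldots,X_n$ be the first values, and let $X_{n+t}$ be the value produced by the $t$-th further attempt. The variables $X_1,X_2,\ldots$ are independent and uniform, and they are independent of $X_0$. Choose $T\ge1$ so that more than $T$ further attempts occur with probability less than $\epsilon$, and stop the scheme after $T$ of them.

The decision $d_t$ before the $t$-th further attempt is either to stop or to select one of the $n$ cells, and it is a function of $X_0,\ldots,X_{n+t-1}$. Let $q$ be a large power of two. By the martingale convergence theorem, there are decisions $d'_t$ which depend only on $X_0$ and on $\lfloor qX_1\rfloor,\ldots,\lfloor qX_{n+t-1}\rfloor$, such that
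$$\Pr(d'_t\ne d_t\text{ for some }t\le T)<\epsilon/T.$$
Outside this event, the scheme which follows the decisions $d'_t$ has the same run as the truncated scheme. Its expected number of further attempts is therefore at most $n(D-1)+\epsilon$, and it ends in $A$ with probability at least $p-2\epsilon$.

If $q$ is large enough, there is also a union $A'$ of grid cubes of side $1/q$ with $\vol(A\triangle A')<\epsilon/(n+T)^n$. The final state is one of at most $(n+T)^n$ tuples of distinct variables among $X_1,\ldots,X_{n+T}$, and each such tuple is uniform on $\T^n$. Hence, the final state lies in $A\triangle A'$ with probability less than $\epsilon$. Identifying the grid cubes with $[q]^n$ completes the proof. \hfill$\square$

\begin{thebibliography}{12}

\bibitem{BBLN18}
P. Balister, B. Bollob\'as, J. Lee, and B. Narayanan, ``Line percolation,'' \emph{Random Structures \& Algorithms}, vol. 52, 2018; arXiv:1403.6851.

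\bibitem{BL10}
C. Bunte and A. Lapidoth, ``On the storage capacity of rewritable memories,'' \emph{Proc. IEEE 26th Convention of Electrical and Electronics Engineers in Israel}, pp. 402--405, 2010.

\bibitem{BL11}
C. Bunte and A. Lapidoth, ``Computing the capacity of rewritable memories,'' \emph{Proc. IEEE Int. Symp. Inform. Theory}, pp. 2512--2516, 2011.

\bibitem{DIRR09}
N. Dedi\'c, G. Itkis, L. Reyzin, and S. Russell, ``Upper and lower bounds on black-box steganography,'' \emph{J. Cryptology}, vol. 22, 2009; arXiv:0806.0837.

\bibitem{DKSS13}
Z. Dvir, S. Kopparty, S. Saraf, and M. Sudan, ``Extensions to the method of multiplicities, with applications to Kakeya sets and mergers,'' \emph{SIAM J. Comput.}, vol. 42, pp. 2305--2328, 2013.

\bibitem{GP80}
S. I. Gel'fand and M. S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inform. Theory}, vol. 9, no. 1, pp. 19--31, 1980.

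\bibitem{HYEB19}
M. Horovitz, E. Yaakobi, E. En Gad, and J. Bruck, ``Iterative programming of noisy memory cells,'' arXiv:1901.03084, 2019. Journal version: \emph{IEEE Trans. Commun.}, vol. 70, no. 2, 2022.

\bibitem{LFMS14}
L. A. Lastras-Monta\~no, M. M. Franceschini, T. Mittelholzer, and M. Sharma, ``On the capacity of memoryless rewritable storage channels,'' \emph{IEEE Trans. Inform. Theory}, vol. 60, no. 6, pp. 3178--3195, 2014.

\bibitem{LMF10}
L. A. Lastras-Monta\~no, T. Mittelholzer, and M. M. Franceschini, ``Superposition coding in rewritable channels,'' \emph{Proc. Inform. Theory and Applications Workshop}, 2010.

\bibitem{VTLF14}
R. Venkataramanan, S. Tatikonda, L. A. Lastras-Monta\~no, and M. M. Franceschini, ``Rewritable storage channels with hidden state,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 32, no. 5, pp. 815--824, 2014.

\bibitem{W10}
T. Weissman, ``Capacity of channels with action-dependent states,'' \emph{IEEE Trans. Inform. Theory}, vol. 56, no. 11, pp. 5396--5411, 2010.

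\bibitem{YZ23}
H.-H. H. Yu and Y. Zhao, ``Joints tightened,'' \emph{Amer. J. Math.}, vol. 145, 2023; arXiv:1911.08605.

\end{thebibliography}
\end{document}
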